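# Refuted Classes and Fast Elimination in Multiclass Boosting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multiclass booster can work by elimination: in each epoch it takes a weighted vote and discards the classes that do not score above average. We ask whether it ever pays to keep a class that is already known to be wrong. It does, and the gain is exponential. Suppose that $k$ classes are iteratively weakly learnable, and that weak classifiers can be relabeled, as decision stumps can. If each ensemble must protect every class on its list, the worst-case number of epochs is $\Theta(\log k)$. If refuted classes may carry comparisons between other classes, it is $2\log_2\log_2k\pm O(1)$. For every fixed pairwise edge below one, it is $(1+o(1))\log_2\log_2k$. For large $k$, six epochs suffice when the edge is at least $k^{-1/20}$ and the sample has fewer than $\exp(k^{1/5})$ instances.

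## CCS CONCEPTS

• **Theory of computation → Boosting**.

## KEYWORDS

Multiclass Boosting, Iterative Weak Learnability, Elimination, Round Complexity

## 1 INTRODUCTION

AdaBoost [18] and its multiclass extension SAMME [21] predict by one weighted vote. [14] showed that the weak learning condition of SAMME does not make this vote correct. It does put the correct class above average, so the vote can be used to eliminate classes. Cho, Libgober and Ding [5] impose the condition on subsets of the classes, call it iterative weak learnability, and eliminate one of the $k$ classes per epoch in their algorithm AdaBoost.Iter. [3] keep only the above-average classes. They use $O(\gamma^{-1}\log m)$ epochs on $m$ instances, given a weak learner with edge $\gamma$ that accepts a separate list of classes for each instance. A knockout tournament, as in [2], takes $\lceil\log_2k\rceil$ rounds.

In these methods, a wrong class is something to be removed. We ask whether a class that is known to be wrong can still be useful.

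Such a class has a score, and nothing is lost if it is eliminated. Its score can therefore be used to compare two *other* classes, with its survival reporting the result. This paper shows that doing so reduces the number of epochs from logarithmic to doubly logarithmic. We prove matching lower bounds, including the leading constants. When the edge may be arbitrarily small, an optimal scheme spends about half of its epochs acquiring refuted classes and the other half using them.

Our schemes choose the next ensemble according to the record of earlier eliminations. AdaBoost.Iter uses that record only to rename the classes of a shared ensemble. The extra freedom requires little training, since all our ensembles are assembled from one binary boosting run per pair of classes.

Repeated elimination at the average goes back to the voting rule of [15]. [7] showed that pairwise linear classifiers are strictly more expressive than one linear vote, which corresponds to excluding a single epoch. The closest technical precedent is Valiant's theorem [20] that finding a maximum with $k$ comparisons per round takes $\log_2\log_2k+O(1)$ rounds. We use both his algorithm and his adversary. Two difficulties are absent from his model. Our comparisons are paid for with classes, which must first be refuted without being eliminated. Also, a score can mix arbitrarily many comparisons, so a lower bound for comparisons does not apply directly.

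Section 2 defines elimination schemes, and Section 3 states the learning condition. Section 4 gives the lower bounds. Section 5 constructs the fast scheme, Section 6 states its performance, and Section 7 concludes.

## 2 PRELIMINARIES

Let $X$ be an instance space, $A=\{1,\dots,k\}$ the set of classes, and $y:X\to A$ the correct classification. The sample $S\subset X$ is finite and contains every class. Let $\mathcal H$ be a set of weak classifiers $h:X\to A$. For $B\subset A$, put
$$\mathcal H_B=\{h\in\mathcal H:h(X)\subset B\},\qquad S_B=\{x\in S:y(x)\in B\}.$$
We write $\log$ for $\log_2$.

An *ensemble on $B$* consists of finitely many $h_t\in\mathcal H_B$ with weights $\alpha_t\ge0$. As in [5], the *score* of $a\in B$ is
$$\Psi^a(x)=|B|F^a(x)-\sum_{b\in B}F^b(x),\qquad F^a(x)=\sum_t\alpha_t\mathbb I[h_t(x)=a].$$

**Definition 2.1.** An *elimination scheme* assigns an ensemble on $A_i$ to each history $A=A_1\supsetneq\dots\supsetneq A_i$ with $|A_i|\ge2$. On instance $x$, epoch $i$ uses this ensemble to produce the list
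$$A_{i+1}=\{a\in A_i:\Psi^a(x)>0\}.$$
The scheme *classifies $S$ in $I$ epochs* if every $x\in S$ reaches the list $\{y(x)\}$ within $I$ epochs.

Scores sum to zero, so every epoch eliminates a class. A scheme has at most $k^k$ histories and hence at most $k^{k+1}$ scores.

**Definition 2.2.** A scheme is *sincere* if each of its ensembles, with list $B$, satisfies $\Psi^{y(x)}(x)>0$ for all $x\in S_B$.

This is the weak boostability requirement of [5]. It applies whether or not $x$ has the history in question, so a sincere scheme protects a class even after the history has ruled it out.

**Definition 2.3.** $\mathcal H$ is *symmetric* if $\phi\circ h\in\mathcal H$ for every $h\in\mathcal H$ and every map $\phi:A\to A$.

This is the closure property in Definition 3.7 of [5]. Stumps, trees and the linear classifiers of [5] have it.

## 3 ITERATIVE WEAK LEARNABILITY

The condition of [5] concerns subsets that contain the correct class. We apply it to each subset $B$, on the instances whose correct class lies in $B$.

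**Definition 3.1.** $\mathcal H$ is *iteratively weakly learnable* if, for every $B\subset A$ with $|B|\ge2$,
$$\min_{d\in\Delta(S_B)}\max_{h\in\mathcal H_B}\sum_x d(x)\big(\mathbb I[h(x)=y(x)]-\mathbb I[h(x)\ne y(x)]\big)>\frac{2-|B|}{|B|}.$$
It has *edge* $\rho>0$ if, in addition, the left side is at least $\rho$ whenever $|B|=2$.

By the minimax theorem, each pair $\{a,b\}$ then has an ensemble of total weight one whose margin $f_{ab}=F^a-F^b$ satisfies
$$|f_{ab}|\le1,\qquad f_{ba}=-f_{ab},\qquad f_{ab}(x)\ge\rho\quad\text{for }x\in S\text{ with }y(x)=a.$$
Binary boosting attains a constant fraction of this margin in $O(\rho^{-2}\log|S|)$ rounds [18]. We set $f_{aa}=0$. Class $a$ is the *winner* at $x\in X$ if $f_{ab}(x)\ge\rho$ for all $b\ne a$. On $S$, the winner is $y(x)$.

*Remark.* Two other readings of [5] leave no question about epochs. If $B$ must contain all classes in the sample, the condition is that of SAMME, which is insufficient. If the condition must hold for every labeling of $S$, one epoch suffices. Indeed, the convex set of available margins $f_{ab}|_S$ then meets every open orthant, so it contains a neighborhood of the origin. We can take $f_{ab}=\epsilon(\mathbb I[y=a]-\mathbb I[y=b])$ on $S$ and add all the pairwise ensembles.

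All our lower bounds use one example.

**Example 3.2.** Let $E$ be the set of pairs of classes and $X=\{\pm1\}^{E\times[N]}$. The $N$ coordinates of a pair form its *block*. For $a<b$, let $\bar x_{ab}$ be the mean of block $\{a,b\}$, and let $\bar x_{ba}=-\bar x_{ab}$. The sample $S(N,\rho)$ consists of all $x$ for which some $a$ has $\bar x_{ab}\ge\rho$ for every $b\ne a$. This $a$ is $y(x)$.

For $e=\{a,b\}$ with $a<b$, let $h_{e,j}(x)$ be $a$ if $x_{e,j}=1$ and $b$ otherwise. Let $\mathcal H^\circ$ consist of these classifiers. Its symmetric closure $\mathcal H^*$ is the set of all decision stumps on $X$.

A uniformly random $h_{e,j}$ with $e\subset B$ is correct on each $x\in S_B$ with probability at least $(1+\rho)/|B|$. Hence both sets are iteratively weakly learnable with edge $\rho$. For both, every score is an affine function of $x$.

## 4 BOOSTABILITY BY ELIMINATION

The knockout tournament provides the benchmark.

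**Proposition 4.1.** *If $\mathcal H$ is iteratively weakly learnable, a sincere scheme classifies $S$ in $\lceil\log k\rceil$ epochs.*

*Proof.* Split the list $B$ into pairs, with one triple if $|B|$ is odd. Give weight 2 to the ensemble of each pair, and weight 1 to each of the three pairwise ensembles of the triple. Then $\Psi^a/|B|$ equals $f_{ab}$ in a pair and $(f_{ab}+f_{ac})/2$ in the triple. The winner survives. The scores in each group sum to zero, so at most $\lceil|B|/2\rceil$ classes survive. □

To improve the order of this bound, we need both symmetry and insincerity.

**Theorem 4.2.** *For every $k\ge2$ there is an $N$ such that classifying $S(N,1/N)$ requires at least*

*(a) $\lceil\log k\rceil$ epochs with $\mathcal H^\circ$;*

*(b) $\log_3k$ epochs with $\mathcal H^*$, if the scheme is sincere;*

*(c) $2\log\log k-O(1)$ epochs with $\mathcal H^*$, for any scheme.*

*Proof.* See Appendix A. □

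A doubly logarithmic number of epochs remains necessary even if the weak classifiers are 99% accurate on every pair.

**Theorem 4.3.** *Fix $\rho\in(0,1)$. For all large $k$ there is an $N$ such that classifying $S(N,\rho)$ with $\mathcal H^*$ requires at least*
$$\log\log k-\log\log\log k-2$$
*epochs. This holds even if the scheme observes the signs and the full ranking of the scores in each epoch, and uses these observations arbitrarily to choose its eliminations, later ensembles and answer.*

*Proof.* See Appendix B. □

The last sentence of the theorem covers the elimination rule of AdaBoost.Iter and the plurality vote.

## 5 ALGORITHM CONSTRUCTION

Throughout this section, $\mathcal H$ is symmetric with edge $\rho$, and $k\ge4$. We consider an instance $x$ that has a winner. On histories that no such instance produces, the scheme is arbitrary.

### 5.1 Overview

A class is *refuted* when the history shows that it is not the winner. The scheme divides its list into $n$ *candidates*, which include the winner, and $s$ *spares*, which have been refuted but not eliminated. Initially $n=k$ and $s=0$. The first stage recruits spares until
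$$n\le8(s+1).\tag{1}$$
The second stage uses them to compare candidates.

### 5.2 Within an Epoch

Let $\mathcal V$ be the linear span of $1$ and the functions $f_{ab}$. We describe an epoch by giving each class $a$ on the list a *test* $g_a\in\mathcal V$, which it passes if $g_a(x)>0$. Three patterns recur.

- Class $a$ *rests* if $g_a=1$.
- Class $a$ *challenges* $b$ if $g_a=f_{ab}-\rho/2$. Failure refutes $a$, and passing refutes $b$.
- Two classes *duel* if they challenge each other. At most one passes.

**Lemma 5.1.** *Suppose that the tests on $B$ sum to zero, or that they include a duel and a resting class. Then some ensemble on $B$ keeps exactly the classes that pass.*

*Proof.* Let $u$ be $1$ or an indicator $\mathbb I[h=a]$, and take distinct $c,d\in B$. By symmetry, $\mathcal H_B$ contains the classifier that predicts $c$ when $u=1$ and $d$ otherwise. Add to it the constant classifier of each class in $B\setminus\{d\}$. The resulting scores are $|B|u$ for $c$, $-|B|u$ for $d$, and zero elsewhere. Nonnegative combinations of these ensembles give every tuple in $\mathcal V^B$ with sum zero.

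In the second case, multiply the two tests of the duel by a large $L$, so that they sum to $-L\rho$. Replace the test of one resting class by the negative of the sum of all other tests. Tests are bounded, so this function is positive everywhere when $L$ is large. The first case now applies. □

### 5.3 Recruiting Spares

A duel refutes a class only by eliminating it. We give two ways to avoid this loss.

**Lemma 5.2.** *Condition (1) can be reached in $\lceil\log\log k\rceil$ epochs.*

*Proof.* Suppose that $r=n/(s+1)>8$, and let $c=\lceil\sqrt{n(s+1)}\rceil\le n-2$. Two candidates duel, and $c$ other candidates, the *hosts*, rest. The remaining candidates challenge hosts, with at most $n/c$ challengers per host. Spares rest.

Suppose that $j$ hosts have a challenger who passes. These hosts become spares, and at most $1+c+jn/c$ candidates remain. The new ratio is
$$r'\le\frac{1+c+jn/c}{s+1+j}\le\max\Big\{\frac{1+c}{s+1},\frac nc\Big\}\le\sqrt r+2\le2\sqrt r.$$
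Thus $r'/4\le\sqrt{r/4}$. Since initially $r=k$, the claim follows. □

**Lemma 5.3.** *If $2/\rho\le\log\log k$, condition (1) can be reached in fewer than $2/\rho$ epochs.*

*Proof.* The hypothesis gives $k\ge16$. Let $J=\lceil2/\rho\rceil-1$, and form $\lfloor k/4\rfloor$ quadruples. Set aside $J$ of them, one to supply the duel and the resting class in each epoch. Classes that are given no test rest.

For any other quadruple $(a,b,c,d)$, put $u=f_{ab}(x)$ and $v=f_{cd}(x)$. In epoch $j\le J$, let $t=2-(j-1)\rho>\rho$. As long as no member has failed, we maintain $|u|+|v|\le t$ and give each member the test $t-\rho-G$, as follows.

| Member | $G$ | Its failure refutes |
|---|---|---|
| $a$ | $-u-v$ | $a$ and $c$ |
| $c$ | $u-v$ | $c$ and $b$ |
| $b$ | $u+v$ | $b$ and $d$ |
| $d$ | $-u+v$ | $d$ and $a$ |

For example, if $b$ fails, then $(|u|-u)+(|v|-v)\le\rho$. Hence $u,v\ge-\rho/2$, which refutes $b$ and $d$. The other rows follow by changing signs.

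Since $t>\rho$, classes $a$ and $b$ cannot both fail. The last column forms a cycle, so if any member fails, some surviving member is refuted. The quadruple has then produced a spare, and it rests from that point on.

If no member fails, then $|u|+|v|<t-\rho$, which maintains the invariant. After $J$ such epochs, $|u|+|v|<\rho$ and all four members are refuted. In all cases,
$$s+1\ge k/4-\log\log k\ge k/8.\qquad\square$$

### 5.4 Final Classifier

We now run the algorithm of [20], with spares in place of processors.

**Lemma 5.4.** *Once (1) holds, the list can be reduced to the winner in $\log\log k+O(1)$ epochs.*

*Proof.* If $n=1$, one epoch with constant scores finishes. Otherwise we can reduce $n$ to at most $\lceil n/2\rceil$ without losing spares, by pairing the candidates in duels while all other classes rest. If no class is left to rest, we use the tests $f_{ab},f_{ba}$, which sum to zero.

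After nine halvings, $n\le\lceil(s+1)/64\rceil$. Hence either $n\le3$ or $s\ge32n$.

While $n\ge4$, let $t=\lfloor s/n\rfloor$ and split the candidates into $\lceil n/t\rceil$ groups of size at most $t$. For each pair $\{a,b\}$ within a group, give one spare the test $f_{ab}$. Its survival refutes $b$, and its elimination refutes $a$. Two more spares duel, and all other classes rest.

This uses at most $n(t-1)/2+2\le s/2$ spares and leaves at most one candidate per group. If $n'\ge2$ candidates remain, then $n'\le2n/t\le4n^2/s$ and $s'\ge s/2$. Therefore
$$\frac{s'}{8n'}\ge\Big(\frac s{8n}\Big)^2.$$
This ratio starts at 4 or more and never exceeds $k$, so $n\le3$ after at most $\log\log k$ such epochs. Two halvings and one epoch with constant scores finish. □

## 6 PERFORMANCE

**Theorem 6.1.** *Let $k\ge4$, and let $\mathcal H$ be symmetric and iteratively weakly learnable with edge $\rho$. Some scheme outputs the winner at every instance that has one, and hence classifies $S$, in*
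$$\log\log k+\min\{\log\log k,\;2/\rho\}+O(1)$$
*epochs. The $O(1)$ term is an absolute constant.*

*Proof.* Apply Lemma 5.2 or 5.3, followed by Lemma 5.4. □

Randomization reduces the number of epochs to a constant.

**Theorem 6.2.** *Suppose also that $k$ is sufficiently large and $\rho\ge k^{-1/20}$. There is a random scheme that, at each instance with a winner, outputs it within six epochs with probability at least $1-\exp(-k^{1/5})$. If $|S|<\exp(k^{1/5})$, some deterministic scheme classifies $S$ in six epochs.*

*Proof.* See Appendix C. □

Together with Section 4, Theorem 6.1 gives the following.

**Corollary 6.3.** *Over iteratively weakly learnable problems with $k$ classes, the worst-case number of epochs is as follows.*

| Setting | Epochs |
|---|---|
| Arbitrary $\mathcal H$ | $\lceil\log k\rceil$ |
| Symmetric $\mathcal H$, sincere schemes | $\Theta(\log k)$ |
| Symmetric $\mathcal H$ | $2\log\log k\pm O(1)$ |
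| Symmetric $\mathcal H$, fixed edge $\rho\in(0,1)$ | $(1+o(1))\log\log k$ |

The scheme depends on the sample only through the functions $f_{ab}$. If we construct it with any $\theta\in(0,\rho]$ in place of $\rho$, its error under any distribution $\mathcal D$ is at most
$$\mathbf P_{\mathcal D}\big[\exists b\ne y(x):f_{y(x)b}(x)<\theta\big].$$
This is a union of binary margin events, and the number of histories does not enter it.

## 7 CONCLUSION

A refuted class can carry a comparison, and exploiting this shortens elimination exponentially. The resulting number of epochs is optimal up to an additive constant for unrestricted edge, and to leading order for fixed edge. These results count epochs. Their constants are large, and we make no claim about running time on benchmark data. The lower bounds use very large samples, which Theorem 6.2 shows to be unavoidable at fixed edge. We do not know the least constant that can replace six.

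## REFERENCES

[1] J. Beck and T. Fiala. 1981. "Integer-making" theorems. *Discrete Applied Mathematics* 3.

[2] A. Beygelzimer, J. Langford, and P. Ravikumar. 2009. Error-correcting tournaments. arXiv:0902.3176.

[3] N. Brukhim, A. Daniely, Y. Mansour, and S. Moran. 2023. Multiclass boosting: Simple and intuitive weak learning criteria. arXiv:2307.00642.

[4] A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, and T. Pitassi. 2019. Query-to-communication lifting using low-discrepancy gadgets. arXiv:1904.13056.

[5] I.-K. Cho, J. A. Libgober, and C. Ding. 2024. Iterative weak learnability and multiclass AdaBoost. In *KDD '24*.

[6] M. B. Cohen and R. Peng. 2015. $\ell_p$ row sampling by Lewis weights. In *STOC*.

[7] A. Daniely, S. Sabato, and S. Shalev-Shwartz. 2012. Multiclass learning approaches: A theoretical comparison with implications. arXiv:1205.6432.

[8] P. C. Fishburn. 1984. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies* 51.

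[9] M. Ledoux and M. Talagrand. 1991. *Probability in Banach Spaces*. Springer.

[10] D. R. Lewis. 1978. Finite dimensional subspaces of $L_p$. *Studia Mathematica* 63.

[11] R. J. Lipton and N. E. Young. 1994. Simple strategies for large zero-sum games with applications to complexity theory. In *STOC*.

[12] N. Littlestone and M. Warmuth. 1986. Relating data compression and learnability. Technical report.

[13] S. Moran, M. Snir, and U. Manber. 1985. Applications of Ramsey's theorem to decision tree complexity. *J. ACM* 32.

[14] I. Mukherjee and R. E. Schapire. 2013. A theory of multiclass boosting. *JMLR* 14.

[15] E. J. Nanson. 1882. Methods of election. *Transactions and Proceedings of the Royal Society of Victoria* 19.

[16] R. O'Donnell. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

[17] R. Reischuk. 1985. Probabilistic parallel algorithms for sorting and selection. *SIAM J. Comput.* 14.

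[18] R. E. Schapire and Y. Freund. 2012. *Boosting: Foundations and Algorithms*. MIT Press.

[19] M. Talagrand. 1990. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. AMS* 108.

[20] L. G. Valiant. 1975. Parallelism in comparison problems. *SIAM J. Comput.* 4.

[21] J. Zhu, H. Zou, S. Rosset, and T. Hastie. 2009. Multi-class AdaBoost. *Statistics and Its Interface* 2.

## A PROOF OF THEOREM 4.2

**Reduction to Comparisons.** We find instances on which every score acts as at most one comparison. Restricting the inputs for this purpose is in the spirit of [13]. The lifting theorems of [4] also preserve rounds, but they require low-discrepancy gadgets, whereas our blocks are decided by majority.

**Lemma A.1.** *For all $k$ and $Q$ there is an $N$ with the following property. Given at most $Q$ affine functions on $\{\pm1\}^{E\times[N]}$, there are points $x^\sigma$, one for each tournament $\sigma$ on $A$, such that:*

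*(i) If $a$ beats $b$ in $\sigma$, then $\bar x^\sigma_{ab}\ge1/N$.*

*(ii) For each function $g$, either the truth of $g(x^\sigma)>0$ is independent of $\sigma$, or $g$ has a pivot $(a,b)$, meaning that $g(x^\sigma)>0$ exactly when $a$ beats $b$.*

*(iii) The block of a pivot is the unique maximizer of $t_e|m_e(g)|$, and the maximum is positive. Here $m_e(g)$ is the median coefficient of $g$ on a subset of block $e$. Neither this subset nor $t_e>0$ depends on $g$.*

The median of an even number of values means the average of the middle two.

*Proof.* Put $\Lambda=4k^2$, $J=2Qk^2$, $\eta=\Lambda^{-J-1}$ and $N=\Lambda^{(Q+1)(J+2)}$. We fix coordinates in steps. After each step, every block has the same number $\nu$ of free coordinates, and its fixed coordinates sum to zero.

On the free coordinates, write $g=c+\sum w_{e,j}x_{e,j}$. Let $m_e$ be the median coefficient in block $e$, and put
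$$M=\max_e|m_e|,\qquad V=\sum_{e,j}|w_{e,j}-m_e|.$$
If $s_e(x)$ is the sum of block $e$, then
$$\Big|g(x)-\sum_em_es_e(x)\Big|\le|c|+V.\tag{2}$$

Suppose that a function not yet removed satisfies $|c|+V\ge\eta\nu M$. If $|c|+V=0$, it vanishes identically, and we remove it. Otherwise let $\epsilon$ be the sign of $c$, with $\epsilon=1$ if $c=0$. Sort each block by the coefficients of $g$. Leave the middle $\nu'=\eta\nu/\Lambda$ coordinates free, set those above them to $\epsilon$, and set those below them to $-\epsilon$.

The middle coordinates account for a part $V'\le(\nu'/\nu)V\le V/4$ of $V$. On the new subcube,
$$\epsilon g\ge|c|+(V-V')-V'-k^2\nu'M\ge|c|+\frac V2-\frac{|c|+V}4>0.$$
The sign of $g$ is now fixed, and we remove it.

After at most $Q$ steps, $\nu\ge\Lambda^{J+2}$ and every remaining function satisfies $|c|+V<\eta\nu M$. Choose $t_e=\nu\Lambda^{-j_e}$, with $j_e\in\{1,\dots,J\}$, so that for each remaining function the nonzero numbers $t_e|m_e|$ differ pairwise by a factor of at least $\Lambda$. A greedy choice works, because each function and each earlier block exclude at most two values of $j_e$.

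The numbers $\nu$ and $t_e\le\nu$ are even. We can therefore complete the free coordinates to a point $x^\sigma$ with $s_e=\pm t_e$, the signs following $\sigma$. This gives (i).

For a remaining function, let $T=\max_et_e|m_e|\ge\nu\Lambda^{-J}M>0$. The other terms of $\sum_em_es_e$ total at most $k^2T/\Lambda=T/4$ in absolute value, and the error in (2) is less than $T/\Lambda$. The largest term thus determines the sign, which gives (ii) and (iii). □

**The Adversary.** Take $Q=k^{k+1}$, and apply the lemma to all scores of a scheme that classifies $S(N,1/N)$. If $a$ beats every other class in $\sigma$, then $x^\sigma$ is in the sample and has class $a$.

The adversary maintains a set $C$ of *contenders*, initially $A$. It has oriented every pair not contained in $C$, with $C$ beating $A\setminus C$, and all completions of this orientation have the same history so far. Each contender wins in some completion, so $C$ is contained in the current list $B$.

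Call a pivot *open* if both of its classes are in $C$. The outcome of a score without an open pivot is already determined. Since the scheme is correct, each contender $a$ is of one of two kinds.

- It survives in every completion, and we call it a *host*.
- Its score has an open pivot $(a,\varphi(a))$, which we call its *challenge*.

Indeed, if its open pivot were $(c,d)$ with $c\ne a$, some completion would make $a$ beat everyone and $d$ beat $c$. The correct class would then be eliminated.

Let $C'\subset C$ be nonempty and contain no open pivot of the current ensemble. The adversary can make $C'$ the next set of contenders. It lets $C'$ beat $C\setminus C'$ and orients the pairs inside $C\setminus C'$ as it wishes. The scheme cannot finish while two contenders remain.

Every subgraph of the graph of challenges has at most as many edges as vertices. This graph is therefore 3-colorable.

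**Part (a).** With $\mathcal H^\circ$, the score $\Psi^a$ depends only on blocks containing $a$. Hence only contenders have open pivots. The coefficients of $\Psi^a$ and $\Psi^b$ on block $e=\{a,b\}$ are negatives of each other, so both scores give the same value $t_e|m_e|$.

By (iii), these values would increase strictly around a directed cycle of three or more challenges, which is impossible. Since each contender makes at most one challenge, the underlying graph is a forest. The adversary can keep at least half of the contenders in every epoch.

**Part (b).** In a sincere scheme, $\Psi^a(x^\sigma)>0$ whenever $a$ beats everyone in $\sigma$. Any pivot of $\Psi^a$ thus has the form $(a,b)$, and again only contenders have open pivots. The adversary keeps at least a third of them in every epoch.

**Part (c): Withholding Spares.** We may assume $k\ge10^4$. Let $n=|C|$. The adversary maintains a nondecreasing number $u\ge|B\setminus C|$, initially $\sqrt k$. This stage continues while $r=n/u\ge100$.

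Let $Z$ be the set of contenders in the open pivots of classes in $B\setminus C$. Then $|Z|\le2u$. Let $D$ consist of the hosts and one member of each pair of contenders that challenge each other. No challenge has both ends in $D$.

After choosing $C'$, the adversary lets $\varphi(a)$ beat $a$ for every $a\in C\setminus(C'\cup D)$. These orientations do not conflict, by the choice of $D$, and they eliminate all such $a$. The new list therefore has at most $u+|D\setminus C'|$ classes outside $C'$. There are two cases.

- If $|D|\ge\sqrt{nu}$, take $C'=D\setminus Z$ and $u'=3u$. Then $|C'|\ge0.8\sqrt{nu}$.
- Otherwise, take a largest color class in $C\setminus Z$ as $C'$, and put $u'=1.1\sqrt{nu}\ge u+|D|$. Then $|C'|\ge0.98n/3$.

In both cases $C'$ contains no open pivot, and $r'\ge\sqrt r/4$. After $i$ epochs,
$$16r\ge(16\sqrt k)^{2^{-i}}.$$
The stage thus lasts at least $\log\log k-O(1)$ epochs. When it ends, $r\ge2.5$. There are then $n_0\ge\sqrt k$ contenders on a list of at most $2n_0$ classes.

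**Part (c): Limiting Comparisons.** From now on there are at most $2n_0$ open pivots per epoch, and we argue as in [20]. By Turán's theorem, a graph with $n$ vertices and $m$ edges has an independent set of size at least $n^2/(2m+n)$. The adversary can therefore keep $n^2/(5n_0)$ of $n$ contenders.

After $j$ more epochs, at least $5n_0\cdot5^{-2^j}$ contenders remain. This exceeds one as long as $5^{2^j}\le n_0$, which accounts for another $\log\log k-O(1)$ epochs. □

## B PROOF OF THEOREM 4.3

The points of Lemma A.1 have tiny margins, so a fixed edge needs a different argument. We pass from scores to linear forms, and then construct large perturbations that the forms cannot detect.

For $z\in\mathbb R^E$, write $z_{ba}=-z_{ab}$ and $z_{aa}=0$. A *reading procedure* works in rounds. In each round it chooses at most $k$ linear forms, using earlier answers, and learns their exact values at $z$. At the end it names a class.

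**Reduction to Linear Forms.** The last step of the next proof is the rounding argument familiar from [1].

**Lemma B.1.** *Let $\delta>0$, and let $N$ be large in terms of $k$ and $\delta$. Suppose that a scheme as in Theorem 4.3 classifies $S(N,\rho)$ in $I\le k$ epochs. Then a reading procedure with $I$ rounds names $a$ whenever $z\in[-1,1]^E$ and $z_{ab}\ge\rho+\delta$ for all $b\ne a$.*

*Proof.* List the functions $\pm\Psi^a$ and $\Psi^a-\Psi^b$ of all ensembles of the scheme as $g_1,\dots,g_Q$, in order of epoch. The scheme acts on the outcomes of the tests $g_j>0$, and $Q$ is bounded in terms of $k$.

Put $\ell_j=2^{Q-j+1}(Q+k^2)$. Let $T_j$ consist of the $\ell_j$ coordinates outside $T_1\cup\dots\cup T_{j-1}$ on which $g_j$ has the largest absolute coefficients. Let $\mu_j$ be the least of these absolute values, and let $U$ be the set of coordinates in no $T_j$.

Given $z$, start with the fractional point that equals $z_e$ on the coordinates of $U$ in block $e$, and zero outside $U$. Process $j=1,\dots,Q$ while simulating a history.

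- If $g_j$ does not belong to the simulated history, set the coordinates in $T_j$ to 1.
- Otherwise, evaluate $g_j$ at the current point and record whether it is positive. Set the coordinates in $T_j$ to $\pm1$ so as to maximize $g_j$ if it is positive, and to minimize it if not.

Each evaluation is a known constant plus a fixed linear form in $z$. The forms needed in one epoch are combinations of the forms of its at most $k$ scores. The simulation is therefore a reading procedure, and it names the class that the scheme outputs.

We now exhibit a sample point with the simulated history. Within the cube, move the coordinates in $U$ to a vertex of the polytope that preserves all $Q$ function values and all block sums. At most $Q+k^2$ coordinates of this vertex differ from $\pm1$. Round them to the nearest sign, and call the result $x$.

For $g_j$ on the history, step $j$ moved its value by at least $\ell_j\mu_j$ in the recorded direction. All later changes total at most
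$$\mu_j\Big(\sum_{i>j}\ell_i+Q+k^2\Big).$$
This is less than $\ell_j\mu_j$ if $\mu_j>0$, and is zero otherwise. Hence all recorded outcomes hold at $x$.

Each block mean of $x$ is within $(2\sum_j\ell_j+Q+k^2)/N\le\delta$ of $z_e$. Thus $x\in S(N,\rho)$ and $y(x)=a$, so the scheme outputs $a$. □

**Hiding a Cut.** For $T\subset R\subset A$, let $\chi(T,R)\in\mathbb R^E$ have entry 1 at $(a,b)$ for $a\in T$ and $b\in R\setminus T$, and zero on all other pairs. By antisymmetry,
$$\langle w,\chi(T,R)\rangle=\sum_{a\in T}\sum_{b\in R}w_{ab}.\tag{3}$$

**Lemma B.2.** *There is an absolute constant $c>0$ with the following property. Let $q\ge k\ge3$ and $\delta\in(0,1)$. Let $W\subset\mathbb R^E$ be a subspace of dimension at most $q$, and let $C\subset A$ have size $n$. Put $p=c\delta^2n/(q\ln^2k)$, and suppose that $pn\ge1$.*

*Then there are $C'\subset R\subset C$ with $|C'|\ge pn/8$ such that, for every $T\subset C'$, some $u\in\mathbb R^E$ satisfies*
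$$\|u\|_\infty\le\delta,\qquad\chi(T,R)-u\perp W.$$

The proof adapts the sampling method of [19] and [6]. They sample coordinates independently, whereas we sample classes and keep the pairs between them. We use the following facts, in which the $\epsilon_a$ are independent uniform signs.

- *Lewis's theorem* [10]. If $\dim W=d\ge1$, there are $v_e\in\mathbb R^d$ such that $W=\{(\langle\theta,v_e\rangle)_e:\theta\in\mathbb R^d\}$ and $\sum_{v_e\ne0}v_ev_e^\top/\|v_e\|_2=\mathrm{Id}$. Taking traces gives $\sum_e\|v_e\|_2=d$.
- *Symmetrization and contraction* [9]. Let the $\xi_a$ be independent Bernoulli($p$) variables, independent of the signs, and let $t$ range over a bounded set of vectors. Then $\mathbf E\sup_t\sum(\xi_a-p)t_a\le2\mathbf E\sup_t\sum\epsilon_a\xi_at_a$ and $\mathbf E\sup_t\sum\epsilon_a|t_a|\le\mathbf E\sup_t\sum\epsilon_at_a$.
- *Hypercontractivity* [16]. A polynomial $P$ of degree two in the signs satisfies $\|P\|_{L^r}\le(r-1)\|P\|_{L^2}$ for $r\ge2$.

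*Proof.* We may assume $W\ne\{0\}$. Put $c_0=10^{-5}$, $\tau=(c_0\delta/\ln k)^2$ and $c=c_0^2/8$, so that $p=\tau n/(8q)$. Call a pair *heavy* if $\|v_e\|_2>\tau$, and *light* otherwise. There are at most $q/\tau$ heavy pairs. Hence at least $n/2$ classes of $C$ each lie in at most $4q/(\tau n)=1/(2p)$ heavy pairs.

Let $R=\{a\in C:\xi_a=1\}$, and let $C'$ consist of the members of $R$ that lie in no heavy pair inside $R$. Then
$$\mathbf E|C'|\ge pn/4,\qquad\mathbf E|C'|^2\le\mathbf E|R|^2\le2(pn)^2.$$
By the Paley–Zygmund inequality,
$$\mathbf P[|C'|\ge pn/8]\ge1/128.\tag{4}$$

Below, suprema range over $w\in W$ with $\|w\|_1\le1$, and $w'$ is $w$ with its heavy coordinates set to zero. Define
$$Y=\sup_w\sum_{a\in C}\xi_a\Big|\sum_{b\in C}\xi_bw'_{ab}\Big|.$$
For $T\subset C'$, every pair in (3) is light. Thus $|\langle w,\chi(T,R)\rangle|\le Y\|w\|_1$ on $W$. If $Y\le\delta$, the Hahn–Banach theorem supplies the required $u$. By (4) and Markov's inequality, it suffices to prove $\mathbf EY<\delta/128$.

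A uniformly random partition $C=C_1\cup C_2$ has $a\in C_1$ and $b\in C_2$ with probability $1/4$, for any $a\ne b$. By Jensen's inequality, some fixed partition satisfies
$$\mathbf EY\le4\mathbf E\sup_w\sum_{a\in C_1}\xi_a|G_a(w)|,\qquad G_a(w)=\sum_{b\in C_2}\xi_bw'_{ab}.$$
We have $\sum_a|G_a(w)|\le1$. Condition on the variables of $C_2$, center those of $C_1$, and apply symmetrization and contraction:
$$\mathbf E\sup_w\sum_a\xi_a|G_a(w)|\le p+2\mathbf E\sup_w\sum_a\epsilon_a\xi_aG_a(w).$$
The last sum is linear in $(\xi_b)_{b\in C_2}$, with coefficients of total absolute value at most 1. Centering and symmetrizing these variables gives
$$\mathbf EY\le12p+16\,\mathbf E\sup_w\langle w,\zeta\rangle.\tag{5}$$
Here $\zeta_{ab}=\epsilon_a\epsilon_b\xi_a\xi_b$ on light pairs with $a\in C_1$ and $b\in C_2$, and $\zeta$ vanishes on other pairs.

For $v_f\ne0$, let $P_f=\sum_e\zeta_e\langle v_e,v_f\rangle/\|v_f\|_2$. Lewis's identity gives $\langle w,\zeta\rangle=\sum_fw_fP_f$ for $w\in W$. The supremum in (5) is therefore at most $\max_f|P_f|$.

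Given $\xi$, each $P_f$ has degree two in the signs. Its second moment is at most
$$\sum_{e\text{ light}}\frac{\langle v_e,v_f\rangle^2}{\|v_f\|_2^2}\le\tau\sum_{v_e\ne0}\frac{\langle v_e,v_f\rangle^2}{\|v_e\|_2\|v_f\|_2^2}=\tau.$$
Hypercontractivity with $r=2\ln k$ yields
$$\mathbf E\max_f|P_f|\le k^{2/r}r\sqrt\tau\le6c_0\delta.$$
Since $p\le\tau/8\le c_0\delta/8$, inequality (5) gives $\mathbf EY\le98c_0\delta<\delta/128$. □

**Across Epochs.** Let $I=\lfloor\log\log k-\log\log\log k-2\rfloor$, and suppose that $I$ epochs suffice. Lemma B.1 gives an $I$-round procedure that names $a$ whenever $z\in[-1,1]^E$ and all $z_{ab}$, $b\ne a$, are at least $\rho+(1-\rho)/4$. Put
$$\lambda=\frac{1+\rho}2,\qquad\delta=\frac{1-\rho}{4I},\qquad q=kI,\qquad D=\frac{8I\ln^2k}{c\delta^2}.$$
For large $k$ we have $2\le D\le(\log k)^4$, and hence $D^{2^I}\le k$.

Start with $C_0=R_0=A$, $W_0=\{0\}$ and $z^0=0$. In round $i$, let $W_i$ be the span of all forms chosen so far. Apply Lemma B.2 to $W_i$ and $C_{i-1}$ to obtain $C_i\subset R_i\subset C_{i-1}$. By induction,
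$$|C_i|\ge\frac{|C_{i-1}|^2}{kD}\ge kD^{1-2^i}\ge2\qquad(i\le I).$$
The same estimate verifies the hypothesis $pn\ge1$.

Since $R_i\subset C_{i-1}$, the preceding application of the lemma gives $u^i$ with $\|u^i\|_\infty\le\delta$ and $\chi(R_i,R_{i-1})-u^i\perp W_{i-1}$. For $i=1$, take $u^1=0$. Answer round $i$ according to
$$z^i=z^{i-1}+\lambda\big(\chi(R_i,R_{i-1})-u^i\big).$$
This preserves all earlier answers.

Finally, for each $a\in C_I$, the last application gives $u(a)$ with $\|u(a)\|_\infty\le\delta$ such that
$$z(a)=z^I+\lambda\big(\chi(\{a\},R_I)-u(a)\big)$$
agrees with every answer. The cut vectors in $z(a)$ have disjoint supports, and their sum has entry 1 at $(a,b)$ for every $b\ne a$. The corrections total at most $I\delta=(1-\rho)/4$ in each coordinate. Hence $\|z(a)\|_\infty\le1$ and $z(a)_{ab}\ge\rho+(1-\rho)/4$ for all $b\ne a$.

The procedure must therefore name every $a\in C_I$ after receiving the same answers. This contradicts $|C_I|\ge2$. □

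## C PROOF OF THEOREM 6.2

Randomized selection algorithms compare every element with a pivot found in a random sample [17]. Our comparisons need not be transitive, so we use a maximal lottery [8] as the pivot. We make it sparse as in [11] and bound its failure probability by sample compression [12].

We may take $\rho=k^{-1/20}$. Fix an instance $x$ with a winner. Classes that are given no test rest. In each of epochs 2 to 5, two spares duel, so that Lemma 5.1 applies.

**Epoch 1.** Pair the classes, and let one pair duel. In every other pair, choose a member $a$ uniformly at random and give it the test $f_{ab}+\rho/2$, where $b$ is its partner. Failure refutes $a$. Passing refutes $b$, which becomes a spare. At least one of the two choices passes. By Hoeffding's inequality, we obtain at least $k/5$ spares with probability $1-e^{-\Omega(k)}$. The remaining epochs use $O(k^{0.99})$ spares in total.

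**Epoch 2.** Draw $b_1,\dots,b_n$ independently and uniformly from $A$, where $n=\lceil k^{0.47}\rceil$. Use spares to compare each $f_{b_ib_j}(x)$ with $O(1/\rho)$ evenly spaced thresholds. This takes $O(n^2/\rho)=O(k^{0.99})$ spares. It determines an antisymmetric matrix $M$ with entries in $[-1,1]$ and
$$|M_{ij}-f_{b_ib_j}(x)|\le\rho/8.$$

By the minimax theorem, some probability vector $\pi$ has $M\pi\le0$. Sampling from $\pi$ and applying Hoeffding's inequality shows that there are indices $j_1,\dots,j_t$, with $t=\lceil129\rho^{-2}\ln n\rceil$, such that $t^{-1}\sum_lM_{ij_l}\le\rho/8$ for every $i$. Define
$$g_a=\frac1t\sum_{l=1}^tf_{a\,b_{j_l}}-\frac\rho2.$$
Then $g_{b_i}(x)<0$ for every $i$.

Now fix any tuple of $t$ indices and condition on the draws it names. If its tests are positive for more than $k^{0.74}$ classes, the other draws miss all those classes with probability at most $\exp(-(n-t)k^{-0.26})$. A union bound over the $n^t$ tuples shows that the selected tests are positive for at most $k^{0.74}$ classes, except with probability
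$$\exp\big(O(k^{0.1}\ln^2k)-(1-o(1))k^{0.21}\big).$$

**Epoch 3.** Give the test $g_a$ to each candidate $a$ that was not drawn. The winner either rests or passes. At most $k^{0.74}+n$ candidates remain.

**Epochs 4 to 6.** Split the candidates into groups of size $\lceil k^{1/4}\rceil$, with one possibly smaller. Use spares to compare all pairs within each group, as in Lemma 5.4. This takes $O(k^{0.99})$ spares and leaves $O(k^{0.49})$ candidates. Next compare all remaining pairs, using $O(k^{0.98})$ spares. Only the winner is still a candidate, and a last epoch with constant scores eliminates every other class.

For large $k$, the two failure probabilities total at most $\exp(-k^{1/5})$. A union bound over $S$ gives the deterministic statement. □
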